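\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tW}{\widetilde{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{LoRanPAC in One Eigenbasis: A Short Proof of the Training and Test Error Bounds for Continual Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LoRanPAC is a continual learning method that fits a linear classifier by least squares while truncating the singular value decomposition of its features after every task. Peng, Elenter, Agterberg, Ribeiro and Vidal bounded its training and test errors by means of six lemmas, a proposition, and several pages of trace and norm estimates. In this work, we prove both bounds from scratch in about a page. We observe that the training and test covariances lie below matrices that are diagonal in the eigenbasis of the last truncation. The signal part of either error is then a sum of squares that can be bounded term by term, and the noise part can be read from the eigenvalues of a single matrix. The proof adds no assumption and loses nothing in either bound. It also halves the signal constant of the training bound, after which that bound can hold with equality.
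\end{abstract}

\section{Introduction}\label{sec:intro}

In \textit{continual learning} (CL), tasks arrive one at a time and the data of past tasks cannot be revisited. A successful recipe is to freeze a pre-trained model, lift its output to high-dimensional random features, and fit a linear classifier by least squares \citep{ranpac}. The lifted features are ill-conditioned, so the \textit{LoRanPAC} method of \citet{peng} keeps only the leading factors of their \textit{singular value decomposition} (SVD) after each task. The main results of that paper, its Theorems 1 and 2, bound the resulting training and test errors in terms of the discarded eigenvalues.

The method is simple, but its analysis is long. What was discarded in the past need not be orthogonal to what is retained now, so the fitted labels are no longer an orthogonal projection of the labels. \citet{peng} handle this by expanding each error into products of non-commuting matrices and estimating the products one by one. We know of no other proof of their bounds.

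We show that the expansion can be avoided. Before computing anything, we enlarge the covariance that measures the error to $B_tB_t^\top+rI$, where $B_t$ is the last matrix that the algorithm truncates and $r$ is a scalar. The eigenvectors of $B_tB_t^\top$ diagonalize this matrix, so no cross terms appear. The training and test errors differ only in the value of $r$. In summary:
\begin{itemize}
\item We prove both theorems of \citet{peng} at full strength (Theorems~\ref{thm:train} and~\ref{thm:test}, Section~\ref{sec:theory}). The proof consists of a telescoping sum, a sum over eigenvectors, and a list of eigenvalues. It uses only the spectral theorem and basic properties of matrix norms.
\item We lower the signal constant of the training bound from $4$ to $2$, which is optimal (Section~\ref{sec:examples}). We also obtain the test bound with its stated constant, where the original argument loses a factor of two (Remark~\ref{rem:constant}).
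\item We recover their three theorems for Gaussian noise in a few more lines, again with half the signal constant (Appendix~\ref{app:gauss}).
\end{itemize}

\section{Technical Background}\label{sec:background}

\myparagraph{Problem Setting} Task $i$ supplies features $H_i\in\bbR^{E\times m_i}$ and their labels. Let $M_t:=m_1+\dots+m_t$. We fix $t\ge1$ throughout, put $M:=M_t$, and collect the features and labels of the first $t$ tasks in $H:=[H_1,\dots,H_t]\in\bbR^{E\times M}$ and $Y\in\bbR^{c\times M}$. The features are arbitrary and deterministic, and the labels may be any real numbers.

\myparagraph{Continual Truncation} At task $i$, LoRanPAC stores the top $k_i$ left singular vectors $\widetilde U_{1:i}$ and singular values $\widetilde\Sigma_{1:i}$ of the matrix $B_i$, where
\begin{equation}\label{eq:B}
B_1:=H_1,\qquad B_i:=\big[\widetilde U_{1:i-1}\widetilde\Sigma_{1:i-1},\ H_i\big]\quad (i>1).
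\end{equation}
With $k_0:=M_0:=0$, the matrix $B_i$ has $k_{i-1}+m_i$ columns. Any ranks $k_i\le\min\{E,k_{i-1}+m_i\}$ are allowed. Abbreviate $k:=k_t$, $U:=\widetilde U_{1:t}$ and $\Sigma:=\widetilde\Sigma_{1:t}$. The method maintains $YH^\top$ exactly and outputs
\begin{equation}\label{eq:W}
\tW:=YL,\qquad L:=H^\top U\Sigma^{-2}U^\top .
\end{equation}
As this formula requires, we take $k\geq1$ and $\Sigma$ invertible.

\myparagraph{Norms and Order} We write $\|\cdot\|$ for the spectral or Euclidean norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. We use the inequalities $\|NA\|_\F\le\|N\|\,\|A\|_\F$ and $\|NA\|_\F\le\|N\|_\F\|A\|$, and the fact that $\|NA\|_\F^2=\tr(NAA^\top N^\top)$ is monotone in $AA^\top$.

\section{LoRanPAC in the Eigenbasis of Its Last Truncation}\label{sec:basis}

\myparagraph{The Error on an Eigenvector} Complete the columns $u_1,\dots,u_k$ of $U$ to an orthonormal eigenbasis $u_1,\dots,u_E$ of $B_tB_t^\top$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_E$. Thus $\Sigma^2=\diag(\lambda_1,\dots,\lambda_k)$. Define
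\begin{equation*}
D:=HH^\top-B_tB_t^\top,\qquad T:=HL-I_E=(B_tB_t^\top+D)\,U\Sigma^{-2}U^\top-I_E .
\end{equation*}
The matrix $D$ is the covariance lost before task $t$. The matrix $T$ describes the error without noise: if $Y=WH$, then $\tW-W=WT$. Since $U\Sigma^{-2}U^\top$ sends $u_j$ to $u_j/\lambda_j$ for $j\le k$ and to $0$ for $j>k$, we have
\begin{equation}\label{eq:T}
Tu_j=\begin{cases} Du_j/\lambda_j & \text{if } j\le k,\\ -u_j & \text{if } j>k.\end{cases}
\end{equation}

\myparagraph{One Condition for Training and Testing} We will evaluate the classifier on the columns of any matrix $A$ that satisfies, for some $s\ge0$,
\begin{equation}\label{eq:A}
AA^\top\preceq HH^\top+sI_E .
\end{equation}
The training error is the case $A=H$, $s=0$. For the test error, $A$ is a scaled square root of the test covariance. Condition \eqref{eq:A} gives $AA^\top\preceq\sum_j(\lambda_j+\|D\|+s)u_ju_j^\top$, which lets us apply \eqref{eq:T} to one eigenvector at a time.

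\section{Training and Test Error Bounds}\label{sec:theory}

Here we state the two theorems. Their proofs are in Appendices~\ref{app:lemmas} and~\ref{app:proofs}.

\myparagraph{Notations} Let $\delta_i$ be the $(k_i+1)$-th largest eigenvalue of $B_iB_i^\top$, that is, the largest one discarded at task $i$ (set $\delta_i:=0$ if $k_i=E$). The \textit{accumulative error} and the eigenvalue ratio of \citet{peng} are
\begin{equation*}
a_0:=0,\quad a_t:=\sum_{i=1}^t\delta_i,\qquad\qquad \gamma_1:=1,\quad \gamma_t:=\frac{\lambda_k}{\max_{i<t}\delta_i}\quad(t>1).
\end{equation*}
If the last denominator vanishes, we read $1/\gamma_t$ as $0$. Their bounds involve $\gamma_t$ only through
\begin{equation*}
\rho:=\frac{t-1}{\gamma_t},\qquad \kappa:=\frac{\min\{M_{t-1}-k_{t-1},\ (t-1)k\}}{\gamma_t}.
\end{equation*}

\myparagraph{Model Assumption} Following \citet{peng}, we suppose that
\begin{equation}\label{eq:model}
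Y=W^*H+\cE
\end{equation}
for a weight matrix $W^*\in\bbR^{c\times E}$ and a noise matrix $\cE\in\bbR^{c\times M}$, both arbitrary.

\myparagraph{The Training Error} The first result controls the fit to all tasks seen so far.

\begin{theorem}\label{thm:train}
Under \eqref{eq:model}, the output \eqref{eq:W} satisfies
\begin{equation*}
\frac1M\big\|\tW H-Y\big\|_\F^2\le 2\|W^*\|_\F^2\cdot\frac{a_t+a_{t-1}(\rho+\rho^2)}{M}+2\|\cE\|^2\cdot\frac{M-k+\rho\kappa}{M}.
\end{equation*}
\end{theorem}

Theorem 1 of \citet{peng} is this inequality with $4\|W^*\|_\F^2$ in place of $2\|W^*\|_\F^2$.

\myparagraph{The Test Error} Now let $(h,y)$ be a random test sample with $y=W^*h+\epsilon$ and finite second moment $\Lambda:=\bbE[hh^\top]$. Put $\eta:=\|\Lambda-\frac1MHH^\top\|$.

\begin{theorem}\label{thm:test}
Under \eqref{eq:model}, the output \eqref{eq:W} satisfies
\begin{equation*}
\bbE_{h,\epsilon}\big\|\tW h-y\big\|^2\le 4\|W^*\|_\F^2\cdot\bbB_t+4\|\cE\|^2\cdot\bbV_t+2\,\bbE\|\epsilon\|^2,
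\end{equation*}
where
\begin{equation*}
\bbB_t:=\eta(1+\rho^2)+\frac{a_t+a_{t-1}(\rho+\rho^2)}{M},\qquad
\bbV_t:=\eta\,\frac{k+\kappa}{\lambda_k}+\frac{k+(2+\rho)\kappa}{M}.
\end{equation*}
\end{theorem}

After substituting for $\rho$, $\kappa$ and $\eta$, this is Theorem 2 of \citet{peng}, term for term. Their assumption that $\epsilon$ is independent of $h$ is not needed.

\begin{remark}\label{rem:constant}
The original proof of Theorem~\ref{thm:test} doubles the signal term three times: to split off the test noise, to split off the training noise, and to separate the two cases of \eqref{eq:T}. As written, it therefore yields $8\|W^*\|_\F^2\bbB_t$. The third doubling does not occur in our proof, which confirms the stated constant $4$.
\end{remark}

\section{Related Work}\label{sec:related}

\myparagraph{LoRanPAC} The algorithm and the form of both bounds are due to \citet{peng}. We keep their split of the error into signal and noise, and their accounting of what is discarded: our Lemma~\ref{lem:lost} reproves the telescoping identity of their Lemma 1 and the norm and trace estimates for the discarded part that appear within their Lemma 4. The two proofs differ from there on. Theirs continues with two trace inequalities (Lemmas 2 and 3), nine estimates of matrix products (Lemmas 4 and 5), two results for the training error (Lemma 6 and Proposition 1), and a further expansion for the test error. Our Lemmas~\ref{lem:signal} and~\ref{lem:noise} replace all of these.

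\myparagraph{Frequent Directions} The same telescoping argument underlies the analysis of the \textit{Frequent Directions} sketch \citep{liberty,ghashami}, which places the true covariance between the sketch and the sketch plus a multiple of the identity. \citet{luo} build such a shift into the algorithm. \citet{shi} and \citet{dickens} bound the bias and variance of ridge regression with these sketches, the latter using the positive semidefinite order. Their bounds rely on a positive ridge parameter, which \eqref{eq:W} does not have. In recent CL work, \citet{fedran} and \citet{voss} likewise sum the discarded parts of a Gram matrix. The former also bound the distance from their classifier to the full ridge solution, which is a different quantity from the errors studied here.

\myparagraph{Principal Component Regression} For $t=1$, LoRanPAC is \textit{principal component regression}, and $\bbB_1=\eta+\delta_1/M$ corresponds to the bias bound in Theorem 1 of \citet{huang}. Comparing the population covariance with a shifted empirical covariance is a familiar device for such spectral estimators; see, e.g., \citet{dicker}. We apply it with $B_tB_t^\top$ in the role of the empirical covariance, so that one shift absorbs both the sampling error and all earlier truncations.

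\section{Sharpness on Two Examples}\label{sec:examples}

Both examples have $E=2$, $c=1$, and $k_i=1$ for all $i\geq1$. Let $e_1,e_2$ be the standard basis of $\bbR^2$.

\myparagraph{The Constants} Take $t=1$, $H=\diag(2,1)$ and $W^*=\cE=e_2^\top$. Then $Y=2e_2^\top$, $\tW=0$ and $a_1=1$. The left side of Theorem~\ref{thm:train} equals $2$, and each term on the right equals $1$. Hence neither constant can be lowered while the other is kept.

\myparagraph{The Growth in $t$} For $t\ge2$, take $H_1=\diag(2,1)$, $H_i=e_2$ for $1<i<t$, and $H_t=3e_2$. Then $B_iB_i^\top=\diag(4,1)$ for $i<t$ and $B_tB_t^\top=\diag(4,9)$, so $a_{t-1}=t-1$, $a_t=t+3$ and $\rho=(t-1)/9$. With $W^*=e_2^\top$ and $\cE=0$, we get $\tW=(1+\rho)e_2^\top$ and
\begin{equation*}
\big\|\tW H-Y\big\|_\F^2=\rho^2(t+8)=a_{t-1}(\rho+\rho^2).
\end{equation*}
The ratio of this error to $a_t+a_{t-1}(\rho+\rho^2)$ tends to $1$ as $t\to\infty$.

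\section{Conclusion}

We gave a short proof of the training and test error bounds for LoRanPAC. The earlier tasks enter only through the norm and trace of one positive semidefinite matrix. Once these are known, both bounds follow from the same two computations in the eigenbasis of the last truncation.

\begin{thebibliography}{99}

\bibitem[Arockiaraj et~al.(2026)]{fedran}
J.~Arockiaraj, D.~Parikh, J.~Adivarahan, R.~Kannan, and V.~Prasanna.
FedRAN: Accurate and efficient analytic federated continual learning.
arXiv:2606.11480, 2026.

\bibitem[Dickens(2020)]{dickens}
C.~Dickens.
Ridge regression with Frequent Directions: Statistical and optimization perspectives.
arXiv:2011.03607, 2020.

\bibitem[Dicker et~al.(2017)]{dicker}
L.~H. Dicker, D.~P. Foster, and D.~Hsu.
Kernel ridge vs.\ principal component regression: Minimax bounds and the qualification of regularization operators.
\textit{Electronic Journal of Statistics}, 11:1022--1047, 2017.

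\bibitem[Ghashami et~al.(2016)]{ghashami}
M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff.
Frequent Directions: Simple and deterministic matrix sketching.
\textit{SIAM Journal on Computing}, 2016. arXiv:1501.01711.

\bibitem[Huang et~al.(2022)]{huang}
N.~Huang, D.~W. Hogg, and S.~Villar.
Dimensionality reduction, regularization, and generalization in overparameterized regressions.
\textit{SIAM Journal on Mathematics of Data Science}, 2022. arXiv:2011.11477.

\bibitem[Liberty(2013)]{liberty}
E.~Liberty.
Simple and deterministic matrix sketching.
In \textit{KDD}, 2013.

\bibitem[Luo et~al.(2019)]{luo}
L.~Luo, C.~Chen, Z.~Zhang, W.-J. Li, and T.~Zhang.
Robust Frequent Directions with application in online learning.
\textit{Journal of Machine Learning Research}, 20, 2019.

\bibitem[McDonnell et~al.(2023)]{ranpac}
M.~D. McDonnell, D.~Gong, A.~Parvaneh, E.~Abbasnejad, and A.~van~den Hengel.
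RanPAC: Random projections and pre-trained models for continual learning.
In \textit{NeurIPS}, 2023.

\bibitem[Peng et~al.(2025)]{peng}
L.~Peng, J.~Elenter, J.~Agterberg, A.~Ribeiro, and R.~Vidal.
LoRanPAC: Low-rank random features and pre-trained models for bridging theory and practice in continual learning.
In \textit{ICLR}, 2025. arXiv:2410.00645.

\bibitem[Shi and Phillips(2021)]{shi}
B.~Shi and J.~M. Phillips.
A deterministic streaming sketch for ridge regression.
In \textit{AISTATS}, 2021. arXiv:2002.02013.

\bibitem[Voss et~al.(2026)]{voss}
E.~Voss, P.~Nomand, M.~Hale, and S.~Reyes.
Variance restoration over covariance rank: Memory-budgeted analytic continual learning.
arXiv:2611.23040, 2026.

\end{thebibliography}

\appendix

\section{Overview of the Appendix}

Appendix~\ref{app:lemmas} bounds the lost covariance, the signal term, and the noise term. Appendix~\ref{app:proofs} deduces the two theorems, and Appendix~\ref{app:gauss} treats Gaussian noise. No cited result is used.

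\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}[Lost covariance]\label{lem:lost}
We have $D\succeq0$, $\ \|D\|\le a_{t-1}\le\rho\lambda_k$, and $\tr D\le(M_{t-1}-k_{t-1})\lambda_k/\gamma_t$.
\end{lemma}

\begin{proof}
For $i<t$, let $R_i:=B_iB_i^\top-\widetilde U_{1:i}\widetilde\Sigma_{1:i}^2\widetilde U_{1:i}^\top$ be the part discarded at task $i$. It is positive semidefinite, with norm $\delta_i\le\lambda_k/\gamma_t$ and rank at most $k_{i-1}+m_i-k_i$. These rank bounds sum to $M_{t-1}-k_{t-1}$. By \eqref{eq:B}, $B_{i+1}B_{i+1}^\top=B_iB_i^\top-R_i+H_{i+1}H_{i+1}^\top$, so $D=\sum_{i<t}R_i$. Now add the norms and add the traces.
\end{proof}

\begin{lemma}[Signal]\label{lem:signal}
If $A$ satisfies \eqref{eq:A}, then for every $W\in\bbR^{c\times E}$,
\begin{equation*}
\|WTA\|_\F^2\le\|W\|_\F^2\big(a_t+a_{t-1}(\rho+\rho^2)+s(1+\rho^2)\big).
\end{equation*}
\end{lemma}

\begin{proof}
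Put $r:=a_{t-1}+s$. By Lemma~\ref{lem:lost}, $AA^\top\preceq B_tB_t^\top+rI_E=\sum_j(\lambda_j+r)u_ju_j^\top$. Hence, by \eqref{eq:T},
\begin{align*}
\|WTA\|_\F^2\le\sum_j(\lambda_j+r)\|WTu_j\|^2
&=\sum_{j\le k}\Big(\frac1{\lambda_j}+\frac r{\lambda_j^2}\Big)\|WDu_j\|^2+\sum_{j>k}(\lambda_j+r)\|Wu_j\|^2\\
&\le\Big(\frac1{\lambda_k}+\frac r{\lambda_k^2}\Big)\|WD\|_\F^2+(\delta_t+r)\|W\|_\F^2\\
&\le\big(a_{t-1}\rho+r\rho^2+\delta_t+r\big)\|W\|_\F^2 .
\end{align*}
The last step uses $\|D\|\le a_{t-1}\le\rho\lambda_k$. Substitute $r=a_{t-1}+s$ and $a_{t-1}+\delta_t=a_t$.
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
We have $\|LH-I_M\|_\F^2\le M-k+\rho\kappa$. If $A$ satisfies \eqref{eq:A}, then also
\begin{equation*}
\|LA\|_\F^2\le k+(2+\rho)\kappa+s\,\frac{k+\kappa}{\lambda_k}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $Z:=H^\top U\Sigma^{-1}\in\bbR^{M\times k}$, so that
\begin{equation*}
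L=Z\Sigma^{-1}U^\top,\qquad LH=ZZ^\top,\qquad Z^\top Z=I_k+\Sigma^{-1}U^\top DU\Sigma^{-1}.
\end{equation*}
Write the eigenvalues of $Z^\top Z$ as $1+\theta_1,\dots,1+\theta_k$. Since $\|\Sigma^{-1}\|^2=1/\lambda_k$, Lemma~\ref{lem:lost} gives
\begin{equation*}
0\le\theta_j\le\rho,\qquad \sum_j\theta_j\le\min\Big\{\frac{\tr D}{\lambda_k},\ k\rho\Big\}\le\kappa,\qquad\text{and so}\qquad\sum_j\theta_j^2\le\rho\kappa.
\end{equation*}
The symmetric matrix $LH=ZZ^\top$ has the eigenvalues $1+\theta_j$ and $M-k$ zeros. Both claims follow, because
\begin{align*}
\|LH-I_M\|_\F^2&=M-k+\sum_j\theta_j^2,\\
\|LA\|_\F^2\le\|LH\|_\F^2+s\|L\|_\F^2&\le\sum_j(1+\theta_j)^2+\frac s{\lambda_k}\sum_j(1+\theta_j).\qedhere
\end{align*}
\end{proof}

\section{Proofs of Theorem~\ref{thm:train} and Theorem~\ref{thm:test}}\label{app:proofs}

By \eqref{eq:W} and \eqref{eq:model},
\begin{equation}\label{eq:split}
\tW-W^*=W^*T+\cE L .
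\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
By \eqref{eq:split}, $\tW H-Y=W^*TH+\cE(LH-I_M)$. Therefore
\begin{equation*}
\big\|\tW H-Y\big\|_\F^2\le2\|W^*TH\|_\F^2+2\|\cE\|^2\,\|LH-I_M\|_\F^2 .
\end{equation*}
Apply Lemma~\ref{lem:signal} with $A=H$ and $s=0$, and the first claim of Lemma~\ref{lem:noise}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The matrix $A:=(M\Lambda)^{1/2}$ satisfies \eqref{eq:A} with $s=M\eta$, and $\bbE\|Nh\|^2=\|NA\|_\F^2/M$ for every fixed matrix $N$. By \eqref{eq:split}, $\tW h-y=W^*Th+\cE Lh-\epsilon$. Using $\|x+z\|^2\le2\|x\|^2+2\|z\|^2$ twice, we get
\begin{equation*}
\bbE\big\|\tW h-y\big\|^2\le\frac4M\|W^*TA\|_\F^2+\frac4M\|\cE\|^2\,\|LA\|_\F^2+2\,\bbE\|\epsilon\|^2 .
\end{equation*}
Lemma~\ref{lem:signal} gives $\|W^*TA\|_\F^2\le M\|W^*\|_\F^2\bbB_t$, and Lemma~\ref{lem:noise} gives $\|LA\|_\F^2\le M\bbV_t$.
\end{proof}

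\section{Guarantees under Gaussian Noise}\label{app:gauss}

Theorems 3, 4 and 5 of \citet{peng} are the three inequalities below with $2\|W^*\|_\F^2$ in place of $\|W^*\|_\F^2$.

\begin{corollary}
In the setting of Section~\ref{sec:theory}, let $\cE$, $\epsilon$ and $h$ be independent, and let $\cE$ and $\epsilon$ have i.i.d.\ $\mathcal N(0,\nu^2)$ entries. Then
\begin{align*}
\bbE\big\|\tW H-Y\big\|_\F^2&\le\|W^*\|_\F^2\big(a_t+a_{t-1}(\rho+\rho^2)\big)+c\nu^2(M-k+\rho\kappa),\\
\bbE\big\|\tW H-W^*H\big\|_\F^2&\le\|W^*\|_\F^2\big(a_t+a_{t-1}(\rho+\rho^2)\big)+c\nu^2\big(k+(2+\rho)\kappa\big),\\
\bbE\big\|\tW h-y\big\|^2&\le\|W^*\|_\F^2\,\bbB_t+c\nu^2\,\bbV_t+c\nu^2 .
\end{align*}
\end{corollary}

\begin{proof}
For fixed matrices $G$ and $N$, we have $\bbE\|G+\cE N\|_\F^2=\|G\|_\F^2+c\nu^2\|N\|_\F^2$. By \eqref{eq:split}, with $A=(M\Lambda)^{1/2}$, the three left sides therefore equal
\begin{gather*}
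\|W^*TH\|_\F^2+c\nu^2\|LH-I_M\|_\F^2,\qquad \|W^*TH\|_\F^2+c\nu^2\|LH\|_\F^2,\\
\frac1M\|W^*TA\|_\F^2+\frac{c\nu^2}M\|LA\|_\F^2+c\nu^2 .
\end{gather*}
Apply Lemmas~\ref{lem:signal} and~\ref{lem:noise}, with $s=0$ for the first two and $s=M\eta$ for the third.
\end{proof}

\end{document}
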